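# Horizontal Contraction in Immersion and Invariance: The Dimensions in Which Non-Gradient Designs Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the horizontal contraction version of immersion and invariance, the off-manifold coordinate is replaced by a free matrix $R(x)$, which need not be a Jacobian. We determine the dimensions in which this freedom is real, for $C^\infty$ data, an embedded invariant manifold and a globally asymptotically stable closed loop. Let the manifold have dimension $p$ and codimension $q$. If $p=1$, or if $q=1$ and $p\le3$, every admissible $R$ is, up to an invertible factor, the Jacobian of a global off-manifold coordinate with autonomous contracting dynamics. For every other pair $(p,q)$ there are a plant, a target and a manifold for which the design succeeds with a general $R$, while no feedback makes it succeed with a Jacobian. The threshold for $q=1$ comes from a result of independent interest: a smooth, globally asymptotically stable system on $\mathbb R^p$ can preserve a nonzero closed two-form if and only if $p\ge4$. The four-dimensional example is built from the figure-eight knot.

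## I. Introduction

Immersion and invariance (I&I) stabilises a nonlinear plant by making a manifold $\mathcal M=\{\phi=0\}$, which carries a chosen target dynamics, invariant and attractive [1]. Wang, Forni, Ortega and Su [2], see also [3], proposed to obtain attractivity from horizontal contraction [4]. They require a function $\delta x^\top R^\top(x)P(x)R(x)\delta x$ to decay along the prolonged closed loop. The obvious choice is $R=\nabla\phi$, but this equality is imposed only on $\mathcal M$. The conclusions of [2] suggest that the freedom in $R$ may give a more general method.

This paper asks whether it does. *Can a general $R$ achieve anything that $R=\nabla\phi$ cannot, when the designer may also choose the feedback and the function $\phi$ that describes $\mathcal M$?* For smooth data the answer depends on the dimension $p$ and the codimension $q$ of $\mathcal M$.

| | $p=1$ | $p=2,3$ | $p\ge4$ |
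|---|---|---|---|
| $q=1$ | no | no | yes |
| $q\ge2$ | no | yes | yes |

The first row contains the systems in feedback form treated in [2]. There we show that the only obstruction to integrating $R$ is a Poincaré integral invariant of the target, that is, a nontrivial circulation $\oint\gamma$ conserved along its flow. Since the target shrinks every loop to a point, one might expect that no such invariant exists. This is true up to dimension three and false from dimension four.

The closest earlier discussion is by Wu and Dimarogonas [5]. They give conditions under which partial contraction implies horizontal contraction, and remark that the converse depends on an integrability property that is not guaranteed. Converse theorems for transverse exponential stability [6] concern the linearisation along the manifold, and so do not address the integrability of $R$ away from it.

Coordinates with linear dynamics are known to exist for contracting systems [7] and for hyperbolic attractors [8], [9], with nonresonance conditions when they are required to be smooth. Without hyperbolicity, the linearising coordinates of [10] need not be differentiable at the equilibrium. The coordinates obtained here are $C^\infty$ everywhere, and the entries "no" of the table require neither a hyperbolic target nor nonresonance. It is classical that an attractor excludes an invariant volume; see [11] for refinements. We know of no earlier determination of the dimensions in which it excludes an invariant closed two-form, although we have not been able to consult Zubov's note [12], which has a related title.

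Section II recalls the design procedure. Section III states the results, and Section IV applies them to systems in feedback form. Section V concludes. The counterexamples are constructed in Appendix A, and the remaining proofs are in Appendix B.

**Notation.** All objects are $C^\infty$ unless stated otherwise. The Jacobian of a mapping $\zeta$ is $\nabla\zeta$, a row when $\zeta$ is scalar. The Lie derivative and the interior product are $L_X$ and $i_X$. The rows of $R$ are identified with one-forms. GAS means globally asymptotically stable.

## II. The I&I Horizontal Contraction Procedure

Consider the plant
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
with $n=p+q$ and $p,q\ge1$. The first three steps of I&I provide mappings $\alpha,\pi,c,\phi$ with the following properties.

- **(A1)** The target $\dot\xi=\alpha(\xi)$, $\xi\in\mathbb R^p$, has a GAS equilibrium $\xi_*$, and $x_*=\pi(\xi_*)$.
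- **(A2)** $f(\pi(\xi))+g(\pi(\xi))c(\pi(\xi))=\nabla\pi(\xi)\alpha(\xi)$ for all $\xi$.
- **(A3)** $\mathcal M:=\pi(\mathbb R^p)=\phi^{-1}(0)$, where $\phi:\mathbb R^n\to\mathbb R^q$.

We assume throughout that $\pi$ is an embedding and that $\nabla\phi$ has full rank on $\mathcal M$. For a feedback $u=\beta(x)$ we write $F=f+g\beta$, and $\psi_t$ is the flow of $F$.

**Definition 1.** A *horizontal design* consists of a feedback $\beta$, matrices $R(x)\in\mathbb R^{q\times n}$ and $P(x)=P^\top(x)>0$, and a function $\rho(x)>0$ such that:

(i) $R$ has full rank everywhere, and $R=\nabla\phi$ on $\mathcal M$;

(ii) $\beta=c$ on $\mathcal M$;

(iii) $V=\delta x^\top R^\top PR\,\delta x$ satisfies $\dot V\le-\rho V$ along $\dot x=F(x)$, $\dot{\delta x}=\nabla F(x)\delta x$;

(iv) $x_*$ is a GAS equilibrium of $F$.

Conditions (i)–(iii) are those of [2, Proposition 2]. There, boundedness of trajectories is assumed and GAS is the conclusion. We study designs that achieve their goal, so we include GAS in the definition and do not use that proposition.

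**Definition 2.** A horizontal design is of *gradient type* if
$$R(x)=S(x)\nabla\zeta(x),\qquad \zeta^{-1}(0)=\mathcal M,\tag{1}$$
for some $\zeta:\mathbb R^n\to\mathbb R^q$ and some invertible matrix $S(x)$.

In this case the same $V$ results from using $\zeta$ in (A3), taking $R=\nabla\zeta$, and replacing $P$ by $S^\top PS$. Such a design makes no use of the freedom in $R$.

## III. Gradient and Non-Gradient Designs

The first proposition shows that being of gradient type is decided near the equilibrium. It also shows that such designs do not need state-dependent $P$ and $\rho$.

**Proposition 1.** For a horizontal design the following are equivalent.

(a) The distribution $\ker R$ is involutive in a neighbourhood of $x_*$.

(b) The design is of gradient type.

(c) Condition (1) holds with a mapping $\zeta$ that satisfies, along the closed loop,
$$\dot\zeta=a(\zeta),\qquad a(0)=0,\qquad \nabla a+\nabla a^\top\le-kI\ \text{ on }\mathbb R^q,\tag{2}$$
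for some constant $k>0$.

When they hold, the same feedback forms a horizontal design with $\phi=\zeta$, $R=\nabla\zeta$, $P=I$ and $\rho=k$. If $q=1$, one can take $a(\zeta)=-\frac k2\zeta$.

The main result is the following.

**Proposition 2.**

(a) If $p=1$, or if $q=1$ and $p\le3$, every horizontal design is of gradient type.

(b) For every other pair $(p,q)$ there are a single-input plant and mappings satisfying (A1)–(A3) that admit a horizontal design but no design of gradient type, whatever the feedback $\beta$ and the function $\phi$ describing $\mathcal M$. For $q\ge2$, the plant and the design can be taken polynomial and the target linear.

For $q=1$ we can identify the targets that allow non-gradient designs. By an *integral invariant* of $\alpha$ we mean a closed two-form $\omega\not\equiv0$ on $\mathbb R^p$ with $L_\alpha\omega=0$. If $\omega=d\gamma$, this says that the circulation of $\gamma$ around every loop is conserved by the flow.

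**Proposition 3.** Let $\alpha$ have a GAS equilibrium. The following are equivalent.

(a) For every plant, every horizontal design with $q=1$ and target $\alpha$ is of gradient type.

(b) The field $\alpha$ has no integral invariant.

**Proposition 4.**

(a) Suppose that $\xi_*$ is GAS for $\alpha$ and that $\nabla\alpha(\xi_*)$ has at most three eigenvalues on the imaginary axis, counted with multiplicity. Then $\alpha$ has no integral invariant.

(b) For every $p\ge4$ there are a vector field $\alpha$ on $\mathbb R^p$, with $\xi^\top\alpha(\xi)<0$ for $\xi\ne0$, and a one-form $\gamma$ such that
$$d\gamma\not\equiv0,\qquad i_\alpha d\gamma=0.$$
In particular, the origin is GAS and $d\gamma$ is an integral invariant. Moreover, $h:=\gamma(\alpha)$ satisfies $|h|\le\frac12$, and $\int_0^\infty h(\xi(t))\,dt=+\infty$ along some trajectory of $\alpha$.

**Remark 1.** By Propositions 3 and 4(a), a design with $q=1$ and a hyperbolic target is of gradient type in every dimension. The next example shows that this fails for $q=2$.

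**Example 1.** Let $p=q=2$, $x=(\xi,z)$, $\pi(\xi)=(\xi,0)$, $\phi=z$, $c=0$, and
$$\begin{aligned}\dot\xi_1&=-\xi_1+z_1,&\qquad \dot z_1&=-z_1,\\ \dot\xi_2&=-\xi_2+\xi_1+u,& \dot z_2&=-3z_2+z_1\xi_1^2.\end{aligned}\tag{3}$$
The target is $\alpha(\xi)=(-\xi_1,\ \xi_1-\xi_2)$. With $\beta=0$ the origin is GAS, because a Hurwitz linear system drives the stable equation for $z_2$. Define $R\,\delta x=(v_1,v_2)$ by
$$v_1=\delta z_1,\qquad v_2=\delta z_2-2z_1\xi_2\,\delta\xi_1,$$
and put $J=\xi_1^2-2z_1\xi_2$. Differentiation gives
$$\dot J=-2J,\qquad \dot v_1=-v_1,\qquad \dot v_2=-3v_2+Jv_1.$$
With $P=\operatorname{diag}(1+J^2,1)$ we obtain
$$\dot V=-2v_1^2-6J^2v_1^2-6v_2^2+2Jv_1v_2\le-2V.$$
This is a horizontal design. Appendix A shows that no feedback yields one of gradient type for this manifold and target.

## IV. Application to Systems in Feedback Form

Consider
$$\dot x_1=f(x_1,x_2),\qquad \dot x_2=u,\qquad (x_1,x_2)\in\mathbb R^p\times\mathbb R.$$
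As in [2], let $\mathcal M=\{x_2=\pi_2(x_1)\}$, and suppose that $\alpha(\xi)=f(\xi,\pi_2(\xi))$ has a GAS equilibrium $\xi_*$.

**Proposition 5.** Assume that $\nabla\alpha(\xi_*)$ has at most three eigenvalues on the imaginary axis, counted with multiplicity. A feedback $\beta$ that makes $x_*$ GAS belongs to a horizontal design if and only if there are $k>0$ and a scalar function $\zeta$ without critical points such that $\zeta^{-1}(0)=\mathcal M$ and
$$\nabla_{x_1}\zeta\,f+\nabla_{x_2}\zeta\,\beta=-\tfrac k2\zeta.\tag{4}$$

*Proof.* Necessity follows from Propositions 4(a), 3 and 1. Conversely, (4) makes $\mathcal M$ invariant, which gives (ii). The other conditions hold with $\phi=\zeta$, $R=\nabla\zeta$, $P=1$ and $\rho=k$. ∎

Since $\nabla_{x_2}\zeta\ne0$ on $\mathcal M$, every such design is, near $\mathcal M$, the input–output linearisation of some output. For instance, the controller of [2, Example 1] satisfies (4) with $\zeta=x_1^2+x_2$.

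**Example 2.** The spectral assumption cannot be relaxed to four eigenvalues. Take $\alpha,\gamma,h$ from Proposition 4(b) and consider
$$\dot\xi=\alpha(\xi),\qquad \dot z=u,\qquad \beta=(h(\xi)-1)z,\qquad \mathcal M=\{z=0\}.\tag{5}$$
The origin is GAS because $h\le\frac12$. Let $R$ be the one-form $\theta=dz-z\gamma$. Cartan's formula and $i_\alpha d\gamma=0$ give $L_\alpha\gamma=dh$. Hence
$$L_F\theta=(h-1)dz+z\,dh-(h-1)z\gamma-z\,dh=(h-1)\theta.\tag{6}$$
With $P=1$ we get $\dot V=2(h-1)V\le-V$, so this is a horizontal design. Part IV of Appendix A shows that this closed loop has no function $\zeta$ as in Proposition 5.

## V. Conclusions

For smooth data, the matrix $R$ of [2] adds nothing to the choice of an off-manifold coordinate when the manifold is a curve, or a hypersurface in a state space of dimension at most four. In all other dimensions there are problems that can be solved only with a non-gradient $R$.

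The separating examples are degenerate: the one for $q\ge2$ is resonant, and the one for $q=1$ uses a vector field that vanishes to infinite order at its equilibrium. For $q=1$ some degeneracy is unavoidable, since at least four eigenvalues must lie on the imaginary axis. We have not determined whether real-analytic examples exist for $q=1$.

## Appendix

### A. Counterexamples: Proofs of Propositions 4(b) and 2(b)

The proof has five parts. Parts I and II construct a one-form on $\mathbb S^3$ that decays exponentially when pulled back by a flow. Part III uses it to prove Proposition 4(b). Parts IV and V prove Proposition 2(b).

Let $A=\begin{bmatrix}2&1\\1&1\end{bmatrix}$ act on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Its eigenvalues are $\lambda=(3-\sqrt5)/2<1$ and $1/\lambda$. We use the following classical fact, see for instance [14]: *the mapping torus of $A$ on $\mathbb T^2\setminus\{0\}$ is diffeomorphic to the complement of the figure-eight knot in $\mathbb S^3$.* Part I is a version of Smale's derived-from-Anosov modification [13], arranged so that a smooth closed one-form is rescaled exactly.

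#### I. A closed one-form that vanishes near the puncture

We construct a diffeomorphism $T$ of $\mathbb T^2$, isotopic to $A$ through diffeomorphisms fixing $0$, and a closed, non-exact one-form $\sigma$ such that
$$T^*\sigma=\lambda\sigma,\qquad \sigma=0\ \text{ near }0.\tag{7}$$

Use orthonormal coordinates in which $A(y_1,y_2)=(y_1/\lambda,\lambda y_2)$, and put $\nu=y_1^2+y_2^2$. Choose $0<\nu_0<\nu_1<\nu_2$ so small that the discs $D_j=\{\nu\le\lambda^{-2j}\nu_2\}$, $j=0,1,2$, embed in $\mathbb T^2$.

Let $b(\nu)$ be nondecreasing, equal to $0$ for $\nu\le\nu_0$, to $e^{-1/(\nu-\nu_0)}$ for $\nu$ slightly larger than $\nu_0$, and to $1$ for $\nu\ge\nu_1$. For $\nu>\nu_0$ set
$$m_2=-\frac{b}{b+2\nu b'}.$$
Just above $\nu_0$ this equals $-(\nu-\nu_0)^2/[(\nu-\nu_0)^2+2\nu]$, and this formula extends $m_2$ smoothly to $[0,\nu_0]$. Choose $m_1$ equal to $m_2$ on $[0,\nu_1]$ and to $1$ on $[\nu_2,\infty)$. On $\mathbb R^2$ define
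$$G=y_2\,b(\nu),\qquad X=(m_1(\nu)y_1,\ m_2(\nu)y_2).$$

Then $L_XG=-G$. Indeed, for $\nu\le\nu_1$ the field is radial, and $L_XG=m_2y_2(b+2\nu b')=-G$. For $\nu\ge\nu_1$ we have $G=y_2$ and $m_2=-1$.

The function $G-y_2$ is supported in $D_0$, so
$$\sigma=dy_2+d(G-y_2)$$
is a closed, non-exact form on $\mathbb T^2$. It equals $dG$ on $D_2$ and vanishes near $0$.

Outside $D_0$, the field $X$ equals $X^0=(y_1,-y_2)$, whose flow at time $t_0=\log(1/\lambda)$ is $A$. An $X^0$-trajectory starting outside $D_1$ does not meet $D_0$ during $[0,t_0]$. Denote flows by subscripts. The diffeomorphisms $K_t=X^0_{-t}\circ X_t$, $0\le t\le t_0$, are therefore the identity outside $D_1$. They fix $0$ and define an isotopy of $\mathbb T^2$.

Put $T=A\circ K_{t_0}$. On $D_1$, the map $T$ equals $X_{t_0}$ and takes values in $D_2$, so $G\circ T=\lambda G$. Outside $D_1$, it equals $A$ and takes values outside $D_0$, where $\sigma=dy_2$. In both regions $T^*\sigma=\lambda\sigma$, which proves (7).

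#### II. A decaying one-form on the three-sphere

Let
$$\mathcal N=\big((\mathbb T^2\setminus\{0\})\times\mathbb R\big)\big/\big((y,\tau+1)\sim(Ty,\tau)\big).$$
Isotopic maps have diffeomorphic mapping tori, so we may regard $\mathcal N$ as an open subset of $\mathbb S^3$.

Choose $\chi:\mathbb R\to(0,\infty)$ with $\chi(\tau+1)=\lambda\chi(\tau)$ and $\chi=1$ on $[0,\frac12]$. By (7), the form $\eta=\chi(\tau)\sigma$ descends to $\mathcal N$. Its support is the mapping torus of $T$ on $\operatorname{supp}\sigma$. This set is compact and invariant under the flow of $\partial_\tau$.

Let $Y$ be $\partial_\tau$ multiplied by a compactly supported function on $\mathcal N$ that equals $1$ near $\operatorname{supp}\eta$. Extend $\eta$ and $Y$ by zero to $\mathbb S^3$. The flow $Y_s$ preserves $\operatorname{supp}\eta$ and its complement, and therefore
$$\eta(Y)=0,\qquad Y_1^*\eta=\lambda\eta\qquad\text{on }\mathbb S^3.\tag{8}$$

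On the open set $\mathcal O=(\mathbb T^2\setminus\{0\})\times(0,\frac12)$ we have $\eta=\sigma$, so $d\eta=0$ there. Since $\sigma$ has a nonzero period, $\mathcal O$ contains an oriented embedded circle $C$ with $\oint_C\eta>0$. Choose a vector field $Z$, compactly supported in $\mathcal O$, that has $C$ as a periodic orbit with this orientation. Then
$$i_Zd\eta=0\qquad\text{on }\mathbb S^3.\tag{9}$$
Also $d\eta\not\equiv0$, because $\oint_C\eta\ne0$ and $\mathbb S^3$ is simply connected.

#### III. The target system

For $\xi\in\mathbb R^4\setminus\{0\}$ put
$$s=1/|\xi|,\qquad \vartheta=\xi/|\xi|,\qquad H=Y_s(\vartheta).$$
The map $\xi\mapsto(s,H)$ is a diffeomorphism onto $(0,\infty)\times\mathbb S^3$. Set $\gamma=H^*\eta$, and for $\varepsilon>0$ define $\alpha$ by
$$\dot s=\varepsilon e^{-s^2},\qquad \dot H=\varepsilon e^{-s^2}Z(H).\tag{10}$$

We first check that $\gamma$ and $\alpha$ extend smoothly by zero to the origin. Note that every derivative of $(s,\vartheta)$ with respect to $\xi$ grows at most polynomially as $s\to\infty$.

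Since $\eta(Y)=0$, the form $\gamma$ has no $ds$ component in the coordinates $(s,\vartheta)$, and it equals $Y_s^*\eta$. By (8), the family $\lambda^{-s}Y_s^*\eta$ is $1$-periodic in $s$. Every derivative of $\gamma$ with respect to $\xi$ is thus $O(s^j\lambda^s)$ for some $j$, and tends to zero at the origin.

In the same coordinates, (10) reads
$$\tfrac{d}{dt}|\xi|=-\varepsilon e^{-s^2}|\xi|^2,\qquad \dot\vartheta=\varepsilon e^{-s^2}\,(Y_s^*Z-Y)(\vartheta).$$
By Gronwall's inequality on the compact manifold $\mathbb S^3$, each derivative of $Y_{\pm s}$ grows at most exponentially in $s$. The same then holds for $Y_s^*Z$. The factor $e^{-s^2}$ dominates, so all derivatives of $\alpha$ also tend to zero at the origin. Both extensions are therefore $C^\infty$.

The equation for $|\xi|$ gives $\xi^\top\alpha(\xi)<0$ for $\xi\neq0$. Equations (9) and (10) give $i_\alpha d\gamma=0$. Since $H$ is a submersion, $d\gamma\not\equiv0$. Finally,
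$$h=\gamma(\alpha)=\varepsilon e^{-s^2}\,\eta(Z)\circ H,$$
so $|h|\le\frac12$ for small $\varepsilon$.

Along any nonzero trajectory, $s\to\infty$ and $dH/ds=Z(H)$. If $H$ starts on $C$, it goes around $C$ infinitely often, and each turn adds $\oint_C\eta>0$ to $\int h\,dt$. This proves Proposition 4(b) for $p=4$. For $p>4$, append the equations $\dot\xi_j=-\xi_j$, $j\ge5$, and keep the same $\gamma$. ∎

#### IV. Proposition 2(b) for $q=1$, $p\ge4$

With $\alpha,\gamma,h$ as above and $e_1$ the first unit vector, consider
$$\dot\xi=\alpha(\xi)+e_1u,\qquad \dot z=(h(\xi)-1)z,\qquad \pi(\xi)=(\xi,0).$$
Condition (A2) forces $c=0$ on $\mathcal M=\{z=0\}$. With $\beta=0$ the closed loop is that of Example 2, so a horizontal design exists.

Suppose that some feedback $\beta$ belongs to a design of gradient type. Then $\beta(\xi,0)=0$. By Proposition 1 there is a function $\zeta$ with
$$L_F\zeta=-\tfrac k2\zeta,\qquad \zeta(\xi,0)=0,\qquad \mu(\xi):=\partial_z\zeta(\xi,0)\ne0.$$
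Differentiating the first identity with respect to $z$ at $z=0$, where $\nabla_\xi\zeta=0$, gives
$$L_\alpha\mu+(h-1)\mu=-\tfrac k2\mu.$$
At $\xi=0$ both $\alpha$ and $h$ vanish, so $k=2$. Hence $h=-L_\alpha\log|\mu|$, and along every target trajectory
$$\int_0^\infty h(\xi(t))\,dt=\log|\mu(\xi(0))|-\log|\mu(0)|<\infty.$$
This contradicts Proposition 4(b). ∎

#### V. Proposition 2(b) for $p,q\ge2$

Append to (3) the equations $\dot\xi_j=-4\xi_j$, $3\le j\le p$, and $\dot z_j=-4z_j$, $3\le j\le q$. Adding the terms $\delta z_j^2$ to the function $V$ of Example 1 gives a polynomial horizontal design.

Suppose that some feedback $\beta$, which must vanish on $\mathcal M=\{z=0\}$, belongs to a design of gradient type. Take $\zeta$ from Proposition 1, with $\dot\zeta=a(\zeta)$. After a linear change of $\zeta$ we have $\zeta=z+O(|x|^2)$, and so $\nabla a(0)=\operatorname{diag}(-1,-3,-4,\dots,-4)$.

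By the Poincaré–Dulac normal form theorem, a polynomial change of $\zeta$, tangent to the identity, removes all nonresonant monomials of degrees two and three from $a$. In the second component the only resonant one is $\zeta_1^3$. We may thus assume, for some constant $c_0$, that
$$L_F\zeta_2=-3\zeta_2+c_0\zeta_1^3+O(|\zeta|^4).\tag{11}$$
The new $\zeta$ still vanishes on $\mathcal M$ and has linear part $z$.

Give $\xi_1,\xi_2,z_1$ weight $1$, give $z_2$ weight $3$, and give the other variables weight $4$. Since $\beta$ vanishes on $\mathcal M$, its Taylor series is $c_1z_1$ plus terms of weight at least $2$. On polynomials of weight $j$, the operator $L_F$ therefore acts, up to terms of higher weight, as
$$-j+N+z_1\xi_1^2\,\partial_{z_2},\qquad N:=z_1\partial_{\xi_1}+(\xi_1+c_1z_1)\partial_{\xi_2}.$$

Expand $\zeta_2=Q_2+Q_3+\cdots$ by weight. The part of (11) of weight $2$ is $(N+1)Q_2=0$. As $N$ is nilpotent on quadratic forms, $Q_2=0$.

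Because $\zeta_2$ vanishes on $\mathcal M$, we have $Q_3=z_2+z_1U$, with $U$ a quadratic form in $\xi_1,\xi_2,z_1$. The part of (11) of weight $3$ reduces to
$$NU=c_0z_1^2-\xi_1^2.$$
Let $u_{12}$ and $u_{22}$ be the coefficients of $\xi_1\xi_2$ and $\xi_2^2$ in $U$. Comparing the coefficients of $\xi_1\xi_2$, $z_1\xi_2$ and $\xi_1^2$ gives
$$2u_{22}=0,\qquad u_{12}+2c_1u_{22}=0,\qquad u_{12}=-1.$$
These equations are inconsistent. ∎

### B. Proofs of Propositions 1, 4(a), 3 and 2(a)

The proof has five parts: (I) consequences of the contraction inequality, (II) the global off-manifold coordinate, (III) a reduction lemma, (IV) absence of integral invariants, and (V) codimension one.

#### I. Consequences of the contraction inequality

If $V=0$ initially, then (iii) keeps $V=0$ for all $t\ge0$. Since $\ker R$ has constant dimension,
$$\nabla\psi_t(x)\ker R(x)=\ker R(\psi_t(x)).\tag{12}$$
Hence $L_FR$ vanishes on $\ker R$, and $L_FR=\Lambda R$ for a smooth $q\times q$ matrix $\Lambda(x)$.

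At $x_*$ this identity reads $R\,\nabla F=\Lambda R$, and (iii) gives $P\Lambda+\Lambda^\top P\le-\rho P$. By (i), $\ker R=T\mathcal M$ along $\mathcal M$. Thus *the map induced by $\nabla F(x_*)$ on $\mathbb R^n/T_{x_*}\mathcal M$ is Hurwitz.*

By (A2) and (ii), $F$ is tangent to the closed submanifold $\mathcal M$. Therefore $\psi_t(x)\in\mathcal M$ if and only if $x\in\mathcal M$.

#### II. Proof of Proposition 1

The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate. Assume (a).

Frobenius' theorem gives a submersion $\zeta_0$ on a coordinate cube around $x_*$, with connected fibres, $\ker\nabla\zeta_0=\ker R$ and $\zeta_0(x_*)=0$. As $\mathcal M$ is an embedded integral manifold, we can shrink the cube so that $\zeta_0^{-1}(0)$ is its intersection with $\mathcal M$.

By (12), the differential of $L_F\zeta_0$ vanishes on $\ker R$. Hence $L_F\zeta_0=a_0(\zeta_0)$ for some $a_0$ with $a_0(0)=0$. By Part I, $\Lambda_0=\nabla a_0(0)$ is Hurwitz. After a linear change of $\zeta_0$, we have $\Lambda_0+\Lambda_0^\top\le-2kI$ for some $k>0$.

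Let $\chi$ be a compactly supported function equal to $1$ near $0$, and put
$$a(w)=\Lambda_0w+\chi(w/\delta)\,[a_0(w)-\Lambda_0w].$$
Then $\nabla a-\Lambda_0=O(\delta)$ uniformly. For small $\delta$ the field $a$ is globally Lipschitz, satisfies the inequality in (2), and equals $a_0$ near $0$.

If $q=1$, we instead replace $\zeta_0$ near $x_*$ by
$$\zeta_0\exp\int_0^{\zeta_0}\Big(\frac{\Lambda_0}{a_0(w)}-\frac1w\Big)dw.$$
The integrand is smooth, and the new function satisfies $L_F\zeta_0=\Lambda_0\zeta_0$. We then take $a(w)=\Lambda_0w$ and $k=-2\Lambda_0$.

We now extend $\zeta_0$ along the flow, as in [8], [9]. Let $\varphi_t$ be the complete flow of $a$. Let $\mathcal U$ be a forward invariant open neighbourhood of $x_*$ on which $L_F\zeta_0=a(\zeta_0)$. Define
$$\zeta(x)=\varphi_{-t}\big(\zeta_0(\psi_t(x))\big)\qquad\text{for any }t\ge0\text{ with }\psi_t(x)\in\mathcal U.$$
Such $t$ exist by (iv), and the value does not depend on the choice. Thus $\zeta$ is smooth on $\mathbb R^n$ and $\dot\zeta=a(\zeta)$.

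By (12), $\ker\nabla\zeta=\ker R$ everywhere, so $R=S\nabla\zeta$ with $S$ smooth and invertible. Moreover, $\zeta(x)=0$ exactly when $\psi_t(x)\in\mathcal M$, that is, when $x\in\mathcal M$. This proves (c).

Finally, $v=\nabla\zeta\,\delta x$ satisfies $\dot v=\nabla a(\zeta)v$, so $\frac d{dt}|v|^2\le-k|v|^2$. ∎

#### III. A reduction lemma

**Lemma 1.** Let $0$ be an asymptotically stable equilibrium of a vector field $X$, and let $\mathcal U$ be a forward invariant open neighbourhood of $0$ in its basin. Let $\mathcal W$ be a $C^3$ submanifold through $0$ to which $X$ is tangent. Assume that $\nabla X(0)$ induces a Hurwitz map on the quotient by $T_0\mathcal W$. If a closed two-form $\omega$ on $\mathcal U$ satisfies $L_X\omega=0$, and its pullback to $\mathcal W$ vanishes near $0$, then $\omega=0$ on $\mathcal U$.

*Proof.* Take local coordinates $(w,v)$ with $\mathcal W=\{v=0\}$, and write $\omega=d\gamma$ near $0$. Let $D\subset\mathcal U$ be a compact smooth disc, and let $\Gamma_t$ be the image of $\partial D$ under the flow. The images of $D$ converge uniformly to $0$. For large $t$, invariance of $\omega$ gives
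$$\int_D\omega=\oint_{\Gamma_t}\gamma.$$

By tangency, $\dot v=B(w,v)v$, with $B$ continuous and $B(0)$ Hurwitz. Hence $|v|=O(e^{-2\epsilon t})$ uniformly on $\Gamma_t$, for some $\epsilon>0$.

By stability, $\nabla X(0)$ has no eigenvalue with positive real part. In a suitable Euclidean norm, the matrix measure of $\nabla X$ is therefore smaller than $\epsilon$ near $0$. Thus the length of $\Gamma_t$ is $O(e^{\epsilon t})$.

Let $\Gamma_t'$ be the projection of $\Gamma_t$ to $\{v=0\}$. It bounds a disc in $\mathcal W$ near $0$, so $\oint_{\Gamma'_t}\gamma=0$. The segments joining the points of $\Gamma_t$ to their projections form a cylinder of area $O(e^{-\epsilon t})$. By Stokes' theorem, $\int_D\omega=O(e^{-\epsilon t})$. Hence $\int_D\omega=0$ for every $D$, and $\omega=0$. ∎

#### IV. Proof of Proposition 4(a)

Take $\xi_*=0$, and let $\omega$ be closed with $L_\alpha\omega=0$. Then $i_\alpha\omega$ is closed, so it equals $dE$ for a function $E$. Since $L_\alpha E=\omega(\alpha,\alpha)=0$ and all trajectories converge to $0$, the function $E$ is constant. Thus, using GAS alone,
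$$i_\alpha\omega=0.\tag{13}$$

The centre manifold theorem gives a local $C^4$ manifold $\mathcal W$ to which $\alpha$ is tangent, with $T_0\mathcal W$ the centre subspace. Its dimension $d$ is at most three, and the remaining eigenvalues have negative real part. By Lemma 1 it suffices to show that $\omega$ vanishes on $\mathcal W$ near $0$. We restrict $\alpha$ and $\omega$ to $\mathcal W$, where (13) still holds and $0$ is still asymptotically stable.

If $d\le1$ there is nothing to prove. If $d=2$, then (13) gives $\omega=0$ wherever $\alpha\ne0$, and hence everywhere.

Let $d=3$. In local coordinates write $\omega=i_B(dw_1\wedge dw_2\wedge dw_3)$. The field $B$ is $C^1$ and divergence free. By (13), $B=\mu\alpha$ away from $0$, for a scalar function $\mu$.

Suppose that $\omega$ does not vanish identically near $0$. Changing its sign if necessary, we find a nonempty open set $\mathcal O\not\ni0$ on which $\mu>0$, and whose forward $\alpha$-orbits stay in a compact coordinate ball.

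A $B$-trajectory starting in $\mathcal O$ never meets a zero of $B$. As long as it avoids $0$, it therefore moves monotonically along the forward $\alpha$-orbit of its initial point. By uniqueness of solutions, the initial points whose $B$-trajectory hits $0$ lie on a single curve, which has zero volume.

All other $B$-trajectories from $\mathcal O$ stay in the ball for $t\ge0$ and converge to a point different from their initial point. This contradicts Poincaré's recurrence theorem for the volume-preserving flow of $B$. ∎

#### V. Proofs of Propositions 3 and 2(a)

*Proposition 3, (b)$\Rightarrow$(a).* Take coordinates $(\xi,z)$ near $x_*$ in which $\mathcal M=\{z=0\}$ and $F|_{\mathcal M}=\alpha$. We work on a small forward invariant neighbourhood of $x_*$.

Since $\ker R=T\mathcal M$ on $\mathcal M$, dividing $R$ by its $dz$ coefficient gives a form
$$\theta=dz-z\gamma_0,$$
with $\gamma_0$ smooth. By (12), $L_F\theta=\Lambda\theta$ for a scalar function $\Lambda$. Write $L_Fz=bz$. Evaluating $L_F\theta$ at $z=0$ shows that $\Lambda=b$ on $\mathcal M$. By Part I, $b(x_*)=-\kappa$ with $\kappa>0$.

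Now $\theta(F)=z\ell$, where $\ell=b-\gamma_0(F)$. The identity $L_F[\theta(F)]=\Lambda\,\theta(F)$ gives
$$L_F\ell=(\Lambda-b)\ell.$$
Hence $\ell$ is constant along the trajectories in $\mathcal M$. These converge to $x_*$, so $\ell=\ell(x_*)=-\kappa$ on $\mathcal M$.

We can therefore write $-\kappa/\ell=1+zr$ near $x_*$, with $r$ smooth. For $z\ne0$ define
$$\Theta:=-\kappa\,\frac{\theta}{\theta(F)}=\frac{dz}{z}-\gamma_1,\qquad \gamma_1:=(1+zr)\gamma_0-r\,dz.$$
The numerator and denominator satisfy the same linear equation along $F$, so $L_F\Theta=0$. It follows that $\omega=d\gamma_1$, which equals $-d\Theta$ off $\mathcal M$, is a closed invariant two-form that is smooth across $\mathcal M$.

The pullback of $\omega$ to $\mathcal M$ is closed and invariant under $\alpha$ near $\xi_*$. Pulling it back by the target flow at large times extends it to a closed invariant two-form on $\mathbb R^p$. By (b), this form is zero.

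Lemma 1 with $\mathcal W=\mathcal M$ now gives $\omega=0$ near $x_*$. So $\Theta$ is closed, and $\theta\wedge d\theta=0$ off $\mathcal M$. By continuity this holds on a full neighbourhood of $x_*$. Thus $\ker R$ is involutive there, and Proposition 1 applies.

*Proposition 3, (a)$\Rightarrow$(b).* Suppose that $d\gamma$ is an integral invariant, and put $h=\gamma(\alpha)$. Consider the system (5) with $\theta=dz-z\gamma$. By (13), identity (6) holds.

The converse Lyapunov theorem gives a smooth, proper, positive definite function $W$ with $L_\alpha W<0$ away from $\xi_*$. Since $h(\xi_*)=0$, we have $h<\frac12$ near $\xi_*$. On each compact shell $\{0<w_1\le W\le w_2\}$, the function $h$ is bounded and $L_\alpha W$ is bounded away from zero. Hence there is a nondecreasing function $\chi$ such that
$$h+\chi'(W)L_\alpha W\le\tfrac12\qquad\text{on }\mathbb R^p.$$

With $R=\theta$ and $P=e^{2\chi(W)}$ we obtain $\dot V\le-V$ and $\frac d{dt}(Pz^2)\le-Pz^2$. As $P$ has a positive lower bound, the equilibrium is GAS, and this is a horizontal design. It is not of gradient type, because
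$$\theta\wedge d\theta=-z\,dz\wedge d\gamma+z^2\gamma\wedge d\gamma\not\equiv0.$$

*Proposition 2(a).* If $p=1$, then $\ker R$ has rank one and is involutive, so Proposition 1 applies. If $q=1$ and $p\le3$, the target has no integral invariant by Proposition 4(a), and Proposition 3 applies. ∎
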